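\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\overline{\mathbb{R}}}
\newcommand{\MF}{{\rm (MFCQ)}_{\infty}}

\title[Existence of Pareto solutions by a radial penalty]{Existence of Pareto Solutions for Constrained Vector Polynomial Optimization by a Radial Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of a theorem of Duan, Jiao, Wu and Zhou on vector polynomial optimization with constraints. Under the Mangasarian--Fromovitz constraint qualification at infinity, the theorem says that properness, the Palais--Smale condition, the Cerami condition and $M$-tameness are equivalent at a bounded section, and that each yields a Pareto solution. We minimize the sum of the objectives plus a smooth radial penalty. If the sublevel set is unbounded, the minimizers violate all four conditions at once. Only the Weierstrass theorem and the Fritz John rule are needed. We also give a separate short proof of the accompanying inclusion of the tangency values in the asymptotic critical values.
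\end{abstract}
\maketitle

\section{Introduction}\label{Sec:1}

On an unbounded feasible set, a vector optimization problem may have no solution even when its objectives are bounded below. Existence theorems therefore impose conditions at infinity; see, e.g., \cite{Duan,KMPT,KPT,Liu}. We study the problem
\begin{equation}\label{problem}
{\rm Min}_{\R^p_+}\,\{f(x)\colon x\in S\},\tag{VPO}
\end{equation}
with objective $f=(f_1,\ldots,f_p)\colon\R^n\to\R^p$ and feasible set
\[
S:=\{x\in\R^n\colon g_i(x)=0,\ i=1,\ldots,l,\quad h_j(x)\ge0,\ j=1,\ldots,m\}.
\]
In \cite{Duan} the functions $f_k,g_i,h_j$ are polynomials. Here they need only be of class $C^1$ on $\R^n$, except in Theorem~\ref{inclusion}. Inequalities between vectors are read componentwise.

\subsection{Pareto solutions and sections}

\begin{definition}
A point $\bar x\in S$ is a \emph{Pareto solution} of \eqref{problem} if no $x\in S$ satisfies both $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$.
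\end{definition}

\begin{definition}
The \emph{sublevel set} and the \emph{section} at $\bar y\in\R^p$ are
\[
S_{\bar y}:=\{x\in S\colon f(x)\le\bar y\}\qquad\text{and}\qquad [f(S)]_{\bar y}:=f(S_{\bar y}).
\]
\end{definition}

The set $S_{\bar y}$ is closed. A section is bounded above by $\bar y$, so it is bounded as soon as it is bounded below.

\subsection{Backgrounds}
Borwein \cite{Borwein} showed that a nonempty compact section guarantees a Pareto solution. The difficulty is to deduce compactness from conditions on the gradients at infinity. We know of two earlier ways to do so.

The first is semi-algebraic. It is due to Kim, Ph\d{a}m and Tuyen \cite{KPT} for $S=\R^n$, and to Duan, Jiao, Wu and Zhou \cite{Duan} for polynomial constraints. Minimization over large spheres shows that $M$-tameness implies properness. Curve selection, monotonicity and a comparison of growth exponents then show that the Cerami condition implies $M$-tameness.

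The second is variational. Kim, Mordukhovich, Ph\d{a}m and Tuyen \cite[Theorem~3.1]{KMPT} proved the equivalence for Lipschitz objectives on closed sets, with the conditions expressed through normal cones. Liu, Li and Mastroeni \cite{Liu} adapted their argument to weak Pareto solutions. Even for smooth data, this proof needs two constructions. For the Cerami condition, one takes the lower limit at infinity of a scalarization, chooses almost minimizers outside suitable balls, and applies Ekeland's principle so as to stay clear of those balls. For $M$-tameness, one starts again and minimizes over spheres.

Our argument borrows several ideas. The scalar prototype, that a Palais--Smale type condition and a lower bound force coercivity, is in \cite{CLW,Zhong}. Replacing Ekeland's principle in $\R^n$ by the minimization of a coercive perturbation goes back at least to Hiriart-Urruty \cite{HU}, and smooth quadratic perturbations are those of Borwein and Preiss \cite{BP}. The logarithmic scale is the usual one for the Cerami condition (cf.\ \cite{Zhong}), and a logarithmic perturbation appears for another purpose in \cite{IZ}. From \cite{KPT} we take the device of adding the multipliers of the constraints $f\le\bar y$ to those of the objectives.

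\subsection{Our contributions}
Theorems~\ref{inclusion}, \ref{equivalent} and \ref{existence} below contain the theorems with the same numbers in \cite{Duan}. The contribution lies in their proofs.
\begin{itemize}
\item[(i)] We derive the main result, namely the equivalence and existence Theorems~\ref{equivalent} and \ref{existence}, from one minimization (Lemma~\ref{key}). The penalty is radial, so the minimizers lie in the tangency variety. It varies slowly in $\log\|x\|$, so the same minimizers form a Cerami sequence. No semi-algebraic geometry, variational principle or subdifferential calculus is used, and no level at infinity has to be located.
\item[(ii)] The main result thus no longer depends on the inclusion of Theorem~\ref{inclusion}, which is the longest step in \cite{Duan}. Since the inclusion is of interest in itself, we prove it too, by a shortened form of the curve argument of \cite{Duan,KPT}.
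\end{itemize}

Section~\ref{Sec:2} states the two textbook results that we use. Section~\ref{Sec:3} contains the penalty argument. The conditions at infinity are compared in Sect.~\ref{Sec:4}, existence is proved in Sect.~\ref{Sec:5}, and Sect.~\ref{Sec:6} concludes.

\section{Preliminaries}\label{Sec:2}

We write $\|\cdot\|$ for the Euclidean norm, $\|\tau\|_1:=\sum_k|\tau_k|$, and $\ER:=\R\cup\{\pm\infty\}$. The notation $S_{\bar y}$ is also used for $\bar y\in\ER^p$.

\begin{lemma}[Fritz John rule \cite{MF}]\label{FJ}
Let $F,G_i,H_j$ be finitely many $C^1$ functions on $\R^n$, and let $z$ minimize $F$ subject to $G_i=0$ and $H_j\ge0$ for all $i,j$. Then there are $\alpha\ge0$, $\lambda_i\in\R$ and $\nu_j\ge0$, not all zero, such that $\nu_jH_j(z)=0$ for all $j$ and
\[
\alpha\nabla F(z)-\sum_i\lambda_i\nabla G_i(z)-\sum_j\nu_j\nabla H_j(z)=0 .
\]
\end{lemma}

The next result is needed only for Theorem~\ref{inclusion}. A set is \emph{semi-algebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

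\begin{lemma}[Curve Selection Lemma {\cite[Proposition~8.1.13]{BCR}}]\label{CSL}
If $q$ lies in the closure of a semi-algebraic set $A\subset\R^N$, then there is a real analytic curve $\gamma\colon(-1,1)\to\R^N$ with $\gamma(0)=q$ and $\gamma(t)\in A$ for $0<t<1$.
\end{lemma}

\section{Tangency Variety and the Radial Penalty}\label{Sec:3}

For $x\in S$, let $\Lambda(x)$ be the cone of all $w=(\tau,\lambda,\nu)\in\R^p_+\times\R^l\times\R^m_+$ such that $\nu_jh_j(x)=0$ for every $j$. Put
\[
D(x,w):=\sum_{k=1}^p\tau_k\nabla f_k(x)-\sum_{i=1}^l\lambda_i\nabla g_i(x)-\sum_{j=1}^m\nu_j\nabla h_j(x).
\]
In this notation, the definitions of \cite{Duan} read as follows.

\begin{definition}
The \emph{tangency variety} and the \emph{Rabier function} of $f$ on $S$ are
\begin{align*}
\Gamma(f,S)&:=\{x\in S\colon D(x,w)=\mu x\ \text{ for some nonzero }(w,\mu)\in\Lambda(x)\times\R\},\\
v(x)&:=\inf\{\|D(x,w)\|\colon w\in\Lambda(x),\ \|\tau\|_1=1\}.
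\end{align*}
\end{definition}

\begin{definition}\label{MFCQ}
The set $S$ satisfies $\MF$, the \emph{Mangasarian--Fromovitz constraint qualification at infinity}, if there is $R_0>0$ with the following property. At each $x\in S$ with $\|x\|\ge R_0$, the vectors $\nabla g_i(x)$ are linearly independent, and some $d\in\R^n$ orthogonal to all of them satisfies $\langle\nabla h_j(x),d\rangle>0$ whenever $h_j(x)=0$.
\end{definition}

This qualification serves only to normalize multipliers, in the standard way.

\begin{lemma}\label{normalize}
Assume $\MF$, and let $x\in S$ with $\|x\|\ge R_0$. Suppose that $D(x,w)=\mu x$ for a nonzero $(w,\mu)\in\Lambda(x)\times\R$, and that $|\mu|\le c\|\tau\|_1$ for some $c\ge0$. Then $v(x)\le c\|x\|$.
\end{lemma}

\begin{proof}
If $\tau=0$, then $\mu=0$, so $\sum_i\lambda_i\nabla g_i(x)+\sum_j\nu_j\nabla h_j(x)=0$. The scalar product with $d$ gives $\nu=0$, and linear independence then gives $\lambda=0$. This contradicts $(w,\mu)\ne0$. Hence $\tau\ne0$, and testing the infimum with $w/\|\tau\|_1$ gives $v(x)\le|\mu|\,\|x\|/\|\tau\|_1\le c\|x\|$.
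\end{proof}

The following lemma is the core of the paper.

\begin{lemma}\label{key}
Let $\bar y\in\R^p$. Suppose that $S_{\bar y}$ is unbounded and that $f$ is bounded on it. Then there are points $z^\ell\in S_{\bar y}\cap\Gamma(f,S)$ with $\|z^\ell\|\to\infty$ which, under $\MF$, also satisfy $\|z^\ell\|\,v(z^\ell)\to0$.
\end{lemma}

\begin{proof}
Put $\varphi:=f_1+\cdots+f_p$ and $\rho(x):=\log(1+\|x\|^2)$, and let $C:=\sup_{S_{\bar y}}\varphi-\inf_{S_{\bar y}}\varphi<\infty$. Take a nonzero $a\in S_{\bar y}$ and set $L:=\rho(a)>0$. The function
\[
F(x):=\varphi(x)+\frac{(\rho(x)-L)^2}{L}
\]
is coercive on the closed set $S_{\bar y}$, so it attains its minimum there at some $z$. From $F(z)\le F(a)=\varphi(a)$ we get
\begin{equation}\label{near}
|\rho(z)-L|\le\sqrt{CL}.
\end{equation}
Moreover, $\nabla F(z)=\nabla\varphi(z)+\theta z$, where
\begin{equation}\label{theta}
\theta:=\frac{4(\rho(z)-L)}{L(1+\|z\|^2)},\qquad\text{so that}\qquad|\theta|\,\|z\|^2\le4\sqrt{C/L}.
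\end{equation}

Apply Lemma~\ref{FJ}, writing $\beta_k\ge0$ for the multiplier of the constraint $\bar y_k-f_k\ge0$. With $\tau_k:=\alpha+\beta_k$ and $w:=(\tau,\lambda,\nu)\in\Lambda(z)$, its conclusion is
\[
D(z,w)=-\alpha\theta z .
\]
Here $w\ne0$, because $(\alpha,\beta,\lambda,\nu)\ne0$ and $\alpha,\beta_k\ge0$. Thus $z\in\Gamma(f,S)$.

Now let $a$ run through a sequence in $S_{\bar y}$ with $\|a\|\to\infty$, so that $L\to\infty$. By \eqref{near}, $\rho(z)\ge L-\sqrt{CL}\to\infty$, and hence $\|z\|\to\infty$. Under $\MF$, Lemma~\ref{normalize} eventually applies with $c=|\theta|$, since $\alpha\le\|\tau\|_1$. Together with \eqref{theta}, it gives $\|z\|\,v(z)\le4\sqrt{C/L}\to0$.
\end{proof}

\section{Palais--Smale and Cerami Conditions, $M$-tameness and Properness}\label{Sec:4}

Fix $\bar y\in\ER^p$. Consider the points $y\in\R^p$ of the form $y=\lim f(x^\ell)$, where $x^\ell\in S_{\bar y}$ and $\|x^\ell\|\to\infty$. By definition, such a point belongs to
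\begin{itemize}
\item $\widetilde K_{\infty,\le\bar y}(f,S)$ if the sequence can be chosen with $v(x^\ell)\to0$;
\item $K_{\infty,\le\bar y}(f,S)$ if it can be chosen with $\|x^\ell\|\,v(x^\ell)\to0$;
\item $T_{\infty,\le\bar y}(f,S)$ if it can be chosen in $\Gamma(f,S)$.
\end{itemize}

The first theorem compares these sets. It is not used later, and a reader interested in the main result may go on to Definition~\ref{conditions}.

\begin{theorem}[{\cite[Theorem~4.1]{Duan}}]\label{inclusion}
For every $\bar y\in\ER^p$ we have $K_{\infty,\le\bar y}(f,S)\subset\widetilde K_{\infty,\le\bar y}(f,S)$. If the $f_k,g_i,h_j$ are polynomials and $\MF$ holds, then also $T_{\infty,\le\bar y}(f,S)\subset K_{\infty,\le\bar y}(f,S)$.
\end{theorem}

\begin{proof}
The first inclusion holds because $v(x)\le\|x\|\,v(x)$ for $\|x\|\ge1$.

For the second, let $A$ be the set of all $(s,u,\eta,w,\mu)$ with $s>0$ and $\|u\|=\|(w,\mu)\|=1$ such that $x:=u/s$ satisfies
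\[
x\in S_{\bar y},\qquad\eta=f(x),\qquad w\in\Lambda(x),\qquad D(x,w)=\mu x .
\]
Clearing the powers of $s$ from the denominators shows that $A$ is semi-algebraic. A point $y\in T_{\infty,\le\bar y}(f,S)$ provides a bounded sequence in $A$ with $s\to0$ and $\eta\to y$. Lemma~\ref{CSL}, applied at a cluster point, gives an analytic curve $(s,u,\eta,w,\mu)(t)$ that lies in $A$ for $t>0$ and has $s(0)=0$ and $\eta(0)=y$. Since $s$ has a zero of finite order at $0$, we have $s'(t)\ne0$ for small $t>0$, and $s/s'\to0$ as $t\to0^+$.

Put $x(t):=u(t)/s(t)$ for $t>0$. Each $g_i\circ x$ is identically zero. If $\nu_j(t)\ne0$, then the nonnegative function $h_j\circ x$ vanishes at $t$, and hence so does its derivative. The scalar product of $D(x,w)=\mu x$ with $x'$ therefore gives, as $\|x\|=1/s$,
\[
\langle\tau,\eta'\rangle=\mu\langle x,x'\rangle=-\mu\,\frac{s'}{s}\,\|x\|^2 .
\]
Thus $|\mu|\,\|x\|^2\le|s/s'|\,\|\eta'\|\,\|\tau\|_1$ for small $t>0$. Since $\eta'$ is bounded near $0$, Lemma~\ref{normalize} yields
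\[
\|x\|\,v(x)\le|s/s'|\,\|\eta'\|\to0\qquad\text{as }t\to0^+ .
\]
Also $x(t)\in S_{\bar y}$, $\|x(t)\|\to\infty$ and $f(x(t))\to y$. Hence $y\in K_{\infty,\le\bar y}(f,S)$.
\end{proof}

\begin{definition}\label{conditions}
We say that $f|_S$ is \emph{proper} at $\bar y$ if $\|f(x^\ell)\|\to\infty$ whenever $x^\ell\in S_{\bar y}$ and $\|x^\ell\|\to\infty$. The \emph{Palais--Smale condition}, the \emph{Cerami condition} and \emph{$M$-tameness} at $\bar y$ mean, respectively, that $\widetilde K_{\infty,\le\bar y}(f,S)$, $K_{\infty,\le\bar y}(f,S)$ and $T_{\infty,\le\bar y}(f,S)$ are empty.
\end{definition}

\begin{theorem}[cf.\ {\cite[Theorem~4.2]{Duan}}]\label{equivalent}
Assume $\MF$, and let $\bar y\in f(S)$ be such that $[f(S)]_{\bar y}$ is bounded. Then each of the following conditions is equivalent to the boundedness of $S_{\bar y}$:
\begin{itemize}
\item[{\rm(i)}] $f|_S$ is proper at $\bar y$;
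\item[{\rm(ii)}] $f|_S$ satisfies the Palais--Smale condition at $\bar y$;
\item[{\rm(iii)}] $f|_S$ satisfies the Cerami condition at $\bar y$;
\item[{\rm(iv)}] $f|_S$ is $M$-tame at $\bar y$.
\end{itemize}
When they hold, $S_{\bar y}$ and $[f(S)]_{\bar y}$ are compact.
\end{theorem}

\begin{proof}
If $S_{\bar y}$ is bounded, no sequence in it tends to infinity, so (i)--(iv) hold vacuously. In this case the closed set $S_{\bar y}$ is compact, and so is its image $[f(S)]_{\bar y}$.

If $S_{\bar y}$ is unbounded, take the points $z^\ell$ of Lemma~\ref{key}. The sequence $f(z^\ell)$ is bounded, so (i) fails. Any of its cluster points lies in all three sets $\widetilde K_{\infty,\le\bar y}(f,S)$, $K_{\infty,\le\bar y}(f,S)$ and $T_{\infty,\le\bar y}(f,S)$, so (ii)--(iv) fail as well.
\end{proof}

\section{Existence of Pareto Solutions}\label{Sec:5}

\begin{theorem}[cf.\ {\cite[Theorem~5.1]{Duan}}]\label{existence}
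Assume $\MF$, and let $\bar y\in f(S)$ be such that $[f(S)]_{\bar y}$ is bounded. If any one of the conditions {\rm(i)--(iv)} of Theorem~\ref{equivalent} holds, then \eqref{problem} has a Pareto solution.
\end{theorem}

\begin{proof}
We finish with a classical scalarization (see \cite[Chapter~4]{Ehrgott}). The set $S_{\bar y}$ is nonempty, and it is compact by Theorem~\ref{equivalent}. Let $\bar x$ minimize $\varphi=f_1+\cdots+f_p$ on it. Any $x\in S$ with $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$ would lie in $S_{\bar y}$ and satisfy $\varphi(x)<\varphi(\bar x)$. Hence $\bar x$ is a Pareto solution.
\end{proof}

\begin{remark}
Lemma~\ref{key} uses $\MF$ only to estimate $v$. The parts of Theorems~\ref{equivalent} and \ref{existence} that concern (i) and (iv) therefore hold without it. For (ii) and (iii) it cannot be omitted, as the next example shows.
\end{remark}

\begin{example}
On $\R^2$, let $f(x)=x_1$, $g_1(x)=(x_1x_2-1)^2$ and $h_1(x)=x_1$. Then $S=\{(t,1/t)\colon t>0\}$, and the section at $\bar y=1$ is $(0,1]$. On $S$ we have $\nabla g_1=0$ and $h_1>0$, so $v\equiv1$. Thus (ii) and (iii) hold, but $f$ has no minimizer on $S$.
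\end{example}

\section{Conclusions and Further Discussions}\label{Sec:6}

The earlier proofs obtain points of $\Gamma(f,S)$ by fixing $\|x\|$. The coefficient $\mu$ is then an unknown Lagrange multiplier. One must either estimate it by semi-algebraic geometry or build a Cerami sequence by other means. When the radius is penalized instead, $\mu=-\alpha\theta$ is explicit, and the inequality $F(z)\le F(a)$ bounds it.

Polynomial data matter only in Theorem~\ref{inclusion}, which concerns every tangency value. That inclusion fails for $f(x)=\sin x$ on $\R$; see \cite[Example~3.1]{KMPT}. The main result needs just one value common to $T_{\infty,\le\bar y}(f,S)$ and $K_{\infty,\le\bar y}(f,S)$, and Lemma~\ref{key} supplies it for all $C^1$ data.

\end{document}
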